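# Convergence of the two-step parameterized iteration with arbitrarily inaccurate fixed inner solvers

Claude

*Autonomous unpublished manuscript*

**MSC:** 65F10, 65F08

**Keywords:** Complex symmetric linear systems; Two-step parameterized iteration method; Inexact implementation; Two-stage iteration; Worst-case convergence factor

## Abstract

Each sweep of the two-step parameterized (TSP) iteration for $(W+iT)x=b$ solves two positive definite systems. We ask how inaccurate these solves may be if they are performed by two fixed Hermitian inner solvers, such as symmetric multigrid cycles, whose error propagation matrices have spectra in $[0,\eta]$ with $\eta<1$. For a relaxation parameter $0<\alpha\le1$, we prove that TSP converges for every such pair, however close $\eta$ is to one, if and only if the exact iteration converges and neither exact half-step has spectral radius above one. For the quasi-optimal parameters, with exact convergence factor $\gamma$, the worst factor over all pairs is exactly $\gamma+(1-\gamma)\eta^2$ when $\gamma\ge0.0481$, and it never exceeds $(1+\eta^2)/2$. We also find the sharp uniform bound on $\alpha$ for cycles of $k$ inner solvers. With the quasi-optimal parameters, four solvers used in rotation always give convergence, whereas five can give divergence. Nonlinear inner solvers, such as the conjugate gradient method, are not covered.

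## 1. Introduction

This paper concerns the complex symmetric linear system
$$Ax=b,\qquad A=W+iT,\tag{1}$$
where $W,T\in\mathbb R^{n\times n}$ are symmetric positive semi-definite and $W+T$ is positive definite.

The Hermitian and skew-Hermitian splitting method of Bai et al. [1] and its modifications [2,3] have led to many iterations for (1) that solve only real positive definite systems. Hezari et al. [4] introduced the scale-splitting method. Two-step versions were given in [5–7], and a relaxed one-step version by Xiao and Wang [8]. Huang et al. [9] combined relaxation with two scalings as follows.

**The TSP iteration method.** For $\alpha,\omega,\delta>0$ and $m=0,1,2,\ldots$, set
$$\begin{cases}x^{(m+\frac12)}=x^{(m)}+\alpha(\omega-i)(\omega W+T)^{-1}(b-Ax^{(m)}),\\ x^{(m+1)}=x^{(m+\frac12)}+\alpha(1-\delta i)(W+\delta T)^{-1}(b-Ax^{(m+\frac12)}).\end{cases}\tag{2}$$

They obtained quasi-optimal parameters for which the convergence factor $\gamma$ is below $1/2$ when $W$ is definite.

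For large problems, the two inverses in (2) have to be approximated. The analysis in [9, Section 5], following [1,10], treats the inner errors as perturbations and needs them to be small. Convergence for any number of inner iterations is known for monotone matrices [11], $H$-matrices [12] and Hermitian positive definite matrices [13]. Benzi and Szyld [14] showed that alternating two convergent splittings can diverge, and gave sufficient conditions in the monotone and the symmetric positive definite cases.

For non-Hermitian positive definite matrices, a single splitting can be treated through the numerical range; see Zhang and Benzi [15] and, recently, Xie et al. [16, Lemma 8]. The eigenvalue regions of Li and Sze [17] apply to two-block Gauss–Seidel with exact block solves. These results do not treat two unrelated approximate inverses of two different matrices, which is the situation created by (2).

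We therefore ask: *for which parameters does TSP converge with every pair of fixed inner solvers, however inaccurate, and how much speed can be lost?* For the solvers defined in Section 2, the answers are as follows.

- For $\alpha\le1$, which includes every choice used in [9], the obvious necessary conditions are also sufficient (Theorem 3.2).
- For the quasi-optimal parameters, two unrelated solvers are no worse than one scalar multiple of the exact inverse, provided $\gamma\ge0.0481$ (Theorem 4.2).
- Both statements depend on the shortness of the cycle. For inaccurate solvers, neither can be proved by a contraction in a norm determined by $W$ and $T$ (Theorems 5.1 and 5.2).

The proofs use a multiplier that depends on the eigenvalue to be excluded, together with a homotopy. Both devices come from robust control [18,19]. The Fourier expansion of a polygon follows Schoenberg [20], and the dependence on the cycle length resembles Asplund's criterion for cyclically monotone rotations [21]. To our knowledge, the results for two or more different solvers are new.

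Section 2 defines the iteration, and Section 3 gives its convergence conditions. Section 4 determines the worst-case factor. Section 5 compares TSP with longer cycles and our results with known ones. Examples and concluding remarks follow in Sections 6 and 7.

We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_M$ for the energy norm of $M$, and $\preceq$ for the order on Hermitian matrices.

## 2. The TSP iteration method with fixed inner solvers

We allow $k\ge1$ steps with real angles $\phi_1,\ldots,\phi_k$. Put
$$M_j=\cos\phi_j\,W+\sin\phi_j\,T,\qquad N_j=\sin\phi_j\,W-\cos\phi_j\,T,\qquad \tau_j=\rho(M_j^{-1}N_j),$$
so that $e^{-i\phi_j}A=M_j-iN_j$. Unless (1) is mentioned, we assume only that $W,T$ are Hermitian and that every $M_j$ is positive definite.

For $0\le\eta<1$, an **$\eta$-solver** for $M_j$ is a Hermitian matrix $B_j$ with
$$(1-\eta)M_j^{-1}\preceq B_j\preceq M_j^{-1}.\tag{3}$$
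Equivalently, the eigenvalues of $I-B_jM_j$ lie in $[0,\eta]$. An **inner solver** is an $\eta$-solver for some $\eta<1$. Examples are any positive number of symmetric Gauss–Seidel sweeps, and a symmetric Galerkin V-cycle with energy-contractive smoothers and an exact coarsest solve.

**The $k$-step iteration with fixed inner solvers.** In each sweep, for $j=1,\ldots,k$, replace $x$ by $x+\alpha e^{-i\phi_j}B_j(b-Ax)$.

Its iteration matrix is
$$\mathcal T=\mathcal T_k\cdots\mathcal T_1,\qquad \mathcal T_j=I-\alpha e^{-i\phi_j}B_jA.$$
We write $\mathcal G_j$ for $\mathcal T_j$ when $B_j=M_j^{-1}$. The TSP method is the case $k=2$, $\cot\phi_1=\omega$, $\tan\phi_2=\delta$.

The substitution $A\to X^*AX$, $B_j\to X^{-1}B_jX^{-*}$ preserves (3) and changes $\mathcal T$ by a similarity. Since $M_1$ and $N_1$ can be diagonalized by one congruence, we may assume that
$$A=\operatorname{diag}(e^{i\theta_l}),\qquad M_j=\operatorname{diag}(\cos(\theta_l-\phi_j)),\qquad \max_l|\theta_l-\phi_j|=\arctan\tau_j,\tag{4}$$
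after changing angles by multiples of $2\pi$. Then $\mathcal G_j=\operatorname{diag}(1-\alpha-i\alpha\tan(\theta_l-\phi_j))$. Hence
$$\rho(\mathcal G_j)^2=1-\alpha\,[\,2-\alpha(1+\tau_j^2)\,].\tag{5}$$

**Remark 2.1.** For (1) we have $0\le\theta_l\le\pi/2$, and the $\tan\theta_l$ are the eigenvalues of $W^{-1}T$ when $W$ is definite. By the half-angle formulas, the quasi-optimal parameters of [9, Theorem 3.3] are
$$\phi_1=\phi_2=\frac{\theta_{\min}+\theta_{\max}}2,\qquad \alpha=\frac1{1+\tau^2},\qquad\text{where }\ \tau=\tau_1=\tan\frac{\theta_{\max}-\theta_{\min}}2\le1.$$
The exact iteration then has convergence factor $\gamma=1-\alpha=\tau^2/(1+\tau^2)$.

## 3. Convergence analysis for arbitrary inner solvers

For $\tau\ge0$, define
$$c_k=\cot\frac{\pi}{2k},\qquad \alpha_k(\tau)=\frac{2}{1+\tau\max\{\tau,c_k\}}.$$
In this section $U=\arctan\tau$, $c=\max\{\tau,c_k\}$ and $\bar\alpha=\alpha_k(\tau)$. For $|v|\le2U$, put
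$$h(v)=\frac{\cos U\cos(U-|v|)}{\bar\alpha}>0,\qquad \Phi(\sigma,v)=\operatorname{Re}\big(e^{iv}(1-\bar\sigma)\big)-h(v)|1-\sigma|^2 .$$

**Lemma 3.1.** *Let $\lambda\neq0$ and $R=|\lambda|^{1/k}$. There are $V_\pm\ge0$ with $V_++V_-=2U$ such that*
$$\Phi(\sigma,v)\le|1-R|\qquad\text{whenever }\sigma^k=\lambda\text{ and }-V_-\le v\le V_+ .$$

**Proof.** For $|\zeta|=1$,
$$\Phi(R\zeta,v)=R\,\Phi(\zeta,v)+(1-R)\cos v-h(v)(1-R)^2 .$$
It is therefore enough to obtain $\Phi\le0$ when $|\lambda|=1$.

The root $\sigma=1$, if present, gives $\Phi=0$. The other roots have the form $e^{2i\xi}$ with $0<\xi<\pi$, and
$$\Phi(e^{2i\xi},v)=2\sin^2\xi\,[\cos v-\cot\xi\,\sin v-2h(v)].$$
The angles $\xi$ have spacing $\pi/k$. So they lie in $[\xi_-,\pi-\xi_+]$ for some $\xi_\pm>0$ with $\xi_++\xi_-=\pi/k$. (For $\lambda=1$, take $\xi_\pm=\pi/(2k)$.) It suffices to have
$$f_\pm(v):=2h(v)-\cos v-\cot\xi_\pm\sin v\ge0\qquad(0\le v\le V_\pm).$$

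On these intervals, $f_\pm$ is a linear combination of $\cos v$ and $\sin v$, and $f_\pm(0)=\tau(c-\tau)/(1+\tau^2)\ge0$. Since $V_\pm<\pi$, we need only $f_\pm(V_\pm)\ge0$.

Write $V_\pm=U-\arctan(\tau-s_\pm)$, where $s_\pm\ge0$ and $s_++s_-=2\tau$. Then $V_\pm\geq0$ and $V_++V_-=2U$. By the addition formulas, $f_\pm(V_\pm)$ is a positive multiple of
$$\tau(c-\tau)-(\cot\xi_\pm-\tau)s_\pm .\tag{6}$$

If $\cot\xi_+\le\tau$, take $s_+=2\tau$ and $s_-=0$. The case $\cot\xi_-\le\tau$ is symmetric.

Otherwise $\xi_\pm<\pi/2-U$, and hence $c=c_k>\tau$. The function
$$g(\xi)=\frac1{\cot\xi-\tau}=\frac{\tan\xi}{1-\tau\tan\xi}$$
is convex on $(0,\pi/2-U)$, so $g(\xi_+)+g(\xi_-)\ge2/(c-\tau)$. The choice $s_\pm=2\tau g(\xi_\pm)/(g(\xi_+)+g(\xi_-))$ makes (6) nonnegative. ■

**Theorem 3.1.** *Let $\tau\ge\max_j\tau_j$ and $0<\alpha<\alpha_k(\tau)$, and let $B_1,\ldots,B_k$ be $\eta$-solvers. Then*
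$$\rho(\mathcal T)\le(1-\nu)^k<1,\qquad \nu=\frac1{\sqrt{1+\tau^2}}\ \min_{s\in\{\alpha,\,(1-\eta)\alpha\}}s\Big(1-\frac{s}{\alpha_k(\tau)}\Big).$$
*Moreover, for $1-\nu<R<1$ and all $m\geq0$, we have $\|\mathcal T^m\|_{M_1}\le CR^{km}$, where $C$ depends only on $k,\alpha,\tau,\eta$ and $R$.*

**Proof.** We work in the coordinates (4), where $\cos U\,I\preceq M_j\preceq I$. Fix $\lambda\ne0$, and take $R$ and $V_\pm$ from Lemma 3.1. Set
$$\psi=\min\{\theta_{\min}+V_-,\theta_{\max}\},\qquad v_l=\theta_l-\psi,\qquad a_j=\cos(\psi-\phi_j),\qquad H=\operatorname{diag}(h(v_l)).$$
Since $\theta_{\max}-\theta_{\min}\le2U$, every $v_l$ lies in $[-V_-,V_+]$. Also $|\psi-\phi_j|\le U$, so $a_j\ge\cos U$ and
$$|\theta_l+\psi-2\phi_j|+|v_l|=2\max\{|\theta_l-\phi_j|,|\psi-\phi_j|\}\le2U.$$
It follows that
$$a_j\cos(\theta_l-\phi_j)=\tfrac12[\cos v_l+\cos(\theta_l+\psi-2\phi_j)]\ge\tfrac12[\cos v_l+\cos(2U-|v_l|)]=\bar\alpha\,h(v_l).$$
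Thus the single matrix $H$ satisfies $\bar\alpha H\preceq a_jM_j$ for every $j$.

For vectors $e_0,\ldots,e_k$, put $d_j=e_{j-1}-e_j$ and
$$\Psi_j=\operatorname{Re}(e^{-i\psi}d_j^*Ae_{j-1})-d_j^*Hd_j,\qquad Q=\sum_{j=1}^kR^{2-2j}\Psi_j,\qquad S=\sum_{j=1}^kR^{2-2j}\|e_{j-1}\|^2 .$$

Suppose first that $e_j=\mathcal T_je_{j-1}$ for all $j$. With $z_j=Ae_{j-1}$, we have $d_j=\alpha e^{-i\phi_j}B_jz_j$. Hence
$$\Psi_j\ge a_j\,z_j^*\Big(\alpha B_j-\frac{\alpha^2}{\bar\alpha}B_jM_jB_j\Big)z_j .\tag{7}$$
The eigenvalues of $\alpha M_j^{1/2}B_jM_j^{1/2}$ lie in $[(1-\eta)\alpha,\alpha]$, and $s(1-s/\bar\alpha)$ is concave. So $\Psi_j\ge\nu z_j^*M_j^{-1}z_j\ge\nu\|e_{j-1}\|^2$, which gives
$$Q\ge\nu S.\tag{8}$$

Suppose instead that $e_k=\lambda e_0$. Then we can expand
$$e_j=\sum_{\sigma^k=\lambda}\sigma^j\hat e_\sigma\qquad(0\le j\le k).\tag{9}$$
For two roots $\sigma,\sigma'$, the sum $\sum_{j=1}^kR^{2-2j}(\bar\sigma\sigma')^{j-1}$ equals $k$ if $\sigma=\sigma'$ and is zero otherwise. Lemma 3.1 now yields
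$$Q=k\sum_{\sigma,l}\Phi(\sigma,v_l)|\hat e_{\sigma,l}|^2\le|1-R|\,S.\tag{10}$$

If $\lambda$ is an eigenvalue of $\mathcal T$, then (8) and (10) apply to the same sequence, so $|1-R|\ge\nu$. In particular, $\rho(\mathcal T)\neq1$ for every choice of $\eta$-solvers. These choices form a convex set containing the exact inverses. For the exact inverses, $\rho(\mathcal T)<1$ by (5), because the $\mathcal G_j$ are diagonal and $\bar\alpha\le2/(1+\tau^2)$. By continuity, $\rho(\mathcal T)<1$ on the whole set. Therefore $\rho(\mathcal T)\le(1-\nu)^k$.

Finally, let $1-\nu<R<1$, $|\lambda|=R^k$, $\|e_0\|=1$ and $e_j=\mathcal T_je_{j-1}$. We have $\|\mathcal T_j\|\le1+\alpha/\cos U$, $\|A\|=1$ and $\|H\|\le1/\bar\alpha$. Replacing $e_k$ by $\lambda e_0$ leaves $S\ge1$ unchanged. It changes $Q$ by at most $C_1\|(\lambda I-\mathcal T)e_0\|$, where $C_1$ depends only on $k,\alpha,\tau,R$. By (8) and (10),
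$$\|(\lambda I-\mathcal T)^{-1}\|\le\frac{C_1}{\nu-1+R}.$$
Cauchy's formula on $|\lambda|=R^k$, together with $\cos U\,I\preceq M_1\preceq I$, gives the bound on $\mathcal T^m$. ■

**Remark 3.1.** As $\eta\to1$, we have $\nu\sim\alpha(1-\eta)/\sqrt{1+\tau^2}$. The choice $B_j=(1-\eta)M_j^{-1}$ gives $\rho(\mathcal T)^{1/k}\ge1-\alpha(1-\eta)$, so this order is optimal.

Since $c_2=1$, two half-steps with $\alpha\le1$ need no condition beyond the natural ones.

**Theorem 3.2.** *Let $k=2$ and $0<\alpha\le1$. The following statements are equivalent.*

*(i) $\rho(\mathcal T)<1$ for every pair of inner solvers.*

*(ii) $\rho(\mathcal G_2\mathcal G_1)<1$, $\rho(\mathcal G_1)\le1$ and $\rho(\mathcal G_2)\le1$.*

*In particular, (i) holds if $\alpha(1+\tau_j^2)<2$ for $j=1,2$, and it fails if $\alpha(1+\tau_j^2)>2$ for some $j$.*

**Proof.** Assume (i). Exact solves give the first inequality of (ii). Taking $B_1=M_1^{-1}$ and $B_2=\varepsilon M_2^{-1}$ with $\varepsilon\downarrow0$ gives $\rho(\mathcal G_1)\le1$. The same argument applies to $\mathcal G_2$.

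Assume (ii), and let $\tau=\max\{\tau_1,\tau_2\}$. If $\tau\ge1$, then (5) gives $\alpha\le2/(1+\tau^2)=\bar\alpha$. If $\tau<1$, then $\alpha\le1<2/(1+\tau)=\bar\alpha$. Theorem 3.1 settles the case $\alpha<\bar\alpha$. For $\alpha=\bar\alpha$, it gives $\rho(\mathcal T)\le1$ by continuity.

Suppose that $\alpha=\bar\alpha$ and $\mathcal Te_0=\lambda e_0$ with $e_0\neq0$ and $|\lambda|=1$. Then (7) reads
$$\Psi_j\ge a_j\alpha\,(B_jz_j)^*(B_j^{-1}-M_j)(B_jz_j)\ge0,$$
while (10) gives $\Psi_1+\Psi_2\le0$. Hence $(B_j^{-1}-M_j)B_jz_j=0$, that is, $B_jz_j=M_j^{-1}z_j$ for $j=1,2$. So $\lambda$ is an eigenvalue of $\mathcal G_2\mathcal G_1$, contrary to (ii).

The last statement follows from (5), since the $\mathcal G_j$ are diagonal. ■

**Corollary 3.1.** *Let $\Omega=\max\{\omega,\omega^{-1},\delta,\delta^{-1}\}$. If $0<\alpha<2/(1+\Omega^2)$, then TSP converges for every system (1) and every pair of inner solvers. If $\alpha>2/(1+\Omega^2)$, it diverges for some system (1) and some pair.*

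**Proof.** Since $0\le\theta_l\le\pi/2$, Theorem 3.1 applies with $\tau=\Omega\ge1$. Conversely, $A=1$ or $A=i$ gives $\tau_j=\Omega$ for some $j$. The proof that (i) implies (ii) above does not use $\alpha\le1$, so it applies here. ■

## 4. The worst-case convergence factor

In this section all angles are equal, as they are for the quasi-optimal parameters. After a congruence,
$$M_j=I,\qquad e^{-i\phi_j}A=I-iK,\qquad K=\operatorname{diag}(t_l),\qquad |t_l|\le\tau .$$
Put $\beta=(1-\eta)\alpha$ and
$$p(t)=1-\alpha(1-it),\qquad q(t)=1-\beta(1-it),\qquad F(\sigma,t)=\overline{(\sigma-p(t))}\,(\sigma-q(t)).$$
Note that $F(\bar\sigma,-t)=\overline{F(\sigma,t)}$. Also, $\operatorname{Re}F(\sigma,t)\le0$ exactly on the closed disc with diameter $[p(t),q(t)]$.

We first describe all eigenvalues that can occur.

**Theorem 4.1.** *Fix $k,\alpha,\tau,\eta$ and $\lambda\neq0$. There is an iteration with equal angles, $\tau_1\le\tau$ and $\eta$-solvers for which $\lambda$ is an eigenvalue of $\mathcal T$ if and only if*
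$$\operatorname{conv}\{F(\sigma,t):\ \sigma^k=\lambda,\ |t|\le\tau\}\cap(-\infty,0]\ne\emptyset.\tag{11}$$
*One can then take $\phi_j=\pi/4$ and real symmetric $W,T,B_j$ of order four. If $\tau\le1$, this is a system of the form (1).*

**Proof.** The $\eta$-solvers are the matrices $B_j=I-\eta P_j$ with $0\preceq P_j\preceq I$, and
$$\mathcal T_j=p(K)+P_j\,(q(K)-p(K)).$$
Given $e_{j-1}$ and $e_j$, put
$$u_j=e_j-p(K)e_{j-1},\qquad w_j=e_j-q(K)e_{j-1},\qquad f_j=u_j-w_j.$$
The equation $e_j=\mathcal T_je_{j-1}$ means $u_j=P_jf_j$.

Such a $P_j$ exists if and only if $u_j^*w_j$ is real and nonpositive. Indeed, $u_j=P_jf_j$ implies $u_j^*w_j=-f_j^*(P_j-P_j^2)f_j\le0$. Conversely, if $u_j^*w_j\le0$, then $u_j^*f_j\ge\|u_j\|^2$, and we may take $P_j=u_ju_j^*/(u_j^*f_j)$, or $P_j=0$ if $u_j=0$.

Let $\lambda$ be an eigenvalue, and put $R=|\lambda|^{1/k}$. The expansion (9) gives
$$k\sum_{\sigma,l}|\hat e_{\sigma,l}|^2F(\sigma,t_l)=\sum_{j=1}^kR^{2-2j}u_j^*w_j\in(-\infty,0],$$
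which proves (11).

Conversely, assume (11). The leftmost real point of the convex hull lies on its boundary. It is therefore a convex combination $m_1F(\sigma_1,t_1)+m_2F(\sigma_2,t_2)\le0$ of two values. Take
$$K=\operatorname{diag}(t_1,t_2),\qquad e_j=(\sqrt{m_1}\,\sigma_1^j,\ \sqrt{m_2}\,\sigma_2^j)^T.$$
Then $u_j^*w_j$ is $R^{2j-2}$ times this combination, and $e_k=\lambda e_0$. Hence suitable $P_j$ exist.

To obtain real matrices, replace $K$ by $K\oplus K$ and $P_j$ by $P_j\oplus\bar P_j$. One unitary similarity fixes $K\oplus K$ and turns each $P_j\oplus\bar P_j$ into
$$\begin{pmatrix}\operatorname{Re}P_j&-\operatorname{Im}P_j\\ \operatorname{Im}P_j&\operatorname{Re}P_j\end{pmatrix}.$$
With the enlarged $K$, set $W=(I+K)/\sqrt2$ and $T=(I-K)/\sqrt2$. ■

We will use a simple reformulation. If the values $F$ in (11) avoid $(-\infty,0]$, then (11) holds if and only if two of their principal arguments differ by at least $\pi$.

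**Theorem 4.2.** *Let $k=2$, $\phi_1=\phi_2$, $\tau_1\le\tau$, $\alpha=1/(1+\tau^2)$ and $\gamma=1-\alpha$. Put $\tau_0=(\sqrt6-2)/2\approx0.2247$.*

*(i) If $\tau\ge\tau_0$ or $\eta\ge2\tau$, then every pair of $\eta$-solvers satisfies*
$$\rho(\mathcal T)\le\gamma+(1-\gamma)\eta^2 .\tag{12}$$
*Equality holds when $\tau_1=\tau$ and $B_1=B_2=(1-\eta)M_1^{-1}$.*

*(ii) If $0<\tau<\tau_0$, then for every sufficiently small $\eta>0$, (12) fails for some system (1) and some pair of $\eta$-solvers.*

**Proof.** Put $r^2=\gamma+\alpha\eta^2$. We have
$$\gamma=\alpha\tau^2,\qquad |p(\tau)|^2=\gamma^2+\alpha^2\tau^2=\gamma,\qquad |q(\tau)|=r.$$
Thus $|p(t)|,|q(t)|\le r$ for $|t|\le\tau$. The equality statement follows from $\mathcal T=q(K)^2$. If $\eta=0$, then $\mathcal T=p(K)^2$, and if $\tau=0$, then $\mathcal T=\eta^2P_2P_1$. So we assume $\eta,\tau>0$.

For $\zeta=x+iy$, direct expansion gives
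$$\operatorname{Re}F(\zeta,t)=(x-\gamma)(x-1+\beta)+(y-\alpha t)(y-\beta t),\qquad \operatorname{Im}F(\zeta,t)=\alpha\eta\,(y-t(1-x)).\tag{13}$$
Let $a(\zeta,t)$ be the principal argument of $F(\zeta,t)$. Put $\chi=\arctan(\eta/\tau)$ and $s=\alpha(\tau-t)$. Then
$$E(\zeta,t):=\operatorname{Re}F+\frac\tau\eta\operatorname{Im}F=|F|\,\frac{\sin(a+\chi)}{\sin\chi}=(x-\tau s)(x-1+\beta)+(y+s)(y-\beta t).\tag{14}$$
In Steps 1–4, $|\zeta|>r$ and $|t|\le\tau$.

*Step 1: $F(\zeta,t)\neq0$ and $|a(\zeta,t)|<\pi-\chi$.*

Write $\zeta=1-\xi(1-it)$ with $\xi\in\mathbb C$. Then
$$F(\zeta,t)=(1+t^2)\overline{(\alpha-\xi)}(\beta-\xi),$$
whose argument depends only on $\xi$. For fixed $\xi$, the modulus $|1-\xi(1-it)|$ is convex in $t$. We may therefore assume $t=\pm\tau$ and, by conjugation, $t=\tau$. Then
$$E(\zeta,\tau)=\operatorname{Re}\big(\bar\zeta(\zeta-q(\tau))\big)>0,$$
so $-\chi<a<\pi-\chi$. Since $\chi<\pi/2$, the claim follows.

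*Step 2: for fixed $\zeta$, any two values $a(\zeta,t)$ differ by less than $\pi$.*

For $k=1$, an eigenpair $(\lambda,e)$ satisfies $(1-\lambda)e^*B_1^{-1}e=\alpha e^*(I-iK)e$. Hence $\lambda$ lies on a segment $[p(t),q(t)]$, and $|\lambda|\le r$. So (11) fails for $k=1$ and $\lambda=\zeta$, which is the claim.

*Step 3: if $x<\gamma$, then $\operatorname{Re}F(\zeta,t)>0$.*

The first product in (13) is at least $(x-\gamma)^2$, which is positive and at least $x^2-\gamma^2$. If the second product is negative, then $y$ lies between $\beta t$ and $\alpha t$, and that product is at least $y^2-\alpha^2\tau^2$. In this case $\operatorname{Re}F\ge|\zeta|^2-\gamma>0$.

*Step 4: if $x,y\ge0$, then $a(\zeta,t)>-\pi/2$.*

Suppose that $\operatorname{Re}F\le0$ and $\operatorname{Im}F\le0$. If $t<0$, then (13) forces $x\ge1$, and so $\operatorname{Re}F>0$, a contradiction.

If $t\ge0$, then $\zeta$ lies in the disc with diameter $[p(t),q(t)]$. It is also on the same closed side of the line through these two points as the origin. On such a half-disc, the distance to the origin is largest at an endpoint of the diameter. Hence $|\zeta|\le r$, again a contradiction.

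*Step 5: proof of (12).*

Let $|\sigma|>r$. We show that (11) fails for $\lambda=\sigma^2$. By symmetry, we may assume $\sigma=x+iy$ with $x,y\ge0$. Step 3 gives $|a(-\sigma,t)|<\pi/2$. If $\operatorname{Re}F(\sigma,t)>0$ for all $t$, we are done. So suppose that $\operatorname{Re}F(\sigma,t_*)\le0$ for some $t_*$. Then $x\ge\gamma$ by Step 3.

We claim that $E(-\sigma,t)\ge0$ for all $|t|\le\tau$. The claim gives $a(-\sigma,t)\in[-\chi,\pi/2)$, while Steps 1 and 4 give $a(\sigma,t)\in(-\pi/2,\pi-\chi)$. Together with Step 2, this shows that no two arguments differ by $\pi$ or more, as required.

To prove the claim, put $z=s-y$. By (14), $E(-\sigma,t)=\eta E_1+(1-\eta)E_0$, where
$$E_1=(x+\tau s)(x+1)-(s-y)y,\qquad E_0=(x+\tau y+\tau z)(x+\gamma)-z(\alpha\tau-z).$$
Since $0\le s\le2\tau$, we have $E_1\ge x+\tau s-s^2/4\ge x$. The first product in $E_0$ is nonnegative. Hence $E_0\ge-\alpha^2\tau^2/4$, and $E_0\ge0$ if $z\le0$.

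Assume that $\tau\ge\tau_0$ and $z>0$. We first note that
$$x+\tau y\ge\min\{2\gamma,\sqrt\gamma\}.$$
This is clear if $x\ge\sqrt\gamma$. Otherwise $y\ge\sqrt{\gamma-x^2}$, and the concave function $x+\tau\sqrt{\gamma-x^2}$ takes the values $2\gamma$ and $\sqrt\gamma$ at the ends of $[\gamma,\sqrt\gamma]$.

If $\gamma\ge1/4$, then $E_0\ge2\gamma^{3/2}-\gamma/4\ge0$. If $\gamma<1/4$, then
$$E_0\ge2\gamma(2\gamma+\tau z)-z(\alpha\tau-z)=(z-2\gamma)^2+\alpha\tau z\,(2\tau^2+4\tau-1)\ge0,\tag{15}$$
because $\tau_0$ is the positive root of $2\tau^2+4\tau-1$.

Assume instead that $\eta\ge2\tau$. It suffices to show $\eta x\ge\alpha^2\tau^2/4$. If this fails, then $x<\alpha\tau/8$. Moreover, $\operatorname{Re}F(\sigma,t_*)\le0$ implies that either $y\le\alpha\tau$ or
$$(y-\alpha\tau)^2\le(x-\gamma)(1-\beta-x)\le\eta x<\alpha^2\tau^2/4.$$
Thus $y<3\alpha\tau/2$, and $|\sigma|^2<3\gamma<5\gamma\le r^2$, a contradiction. This proves (i).

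*Step 6: proof of (ii).*

Let $\sigma_0=q(\tau)$ and $t_0=-2\tau^2\in[-\tau,\tau]$. As $\eta\to0$, we have $\sigma_0\to\gamma+i\alpha\tau$ and, in the notation of Step 5, $z\to2\gamma$. Therefore
$$E(-\sigma_0,t_0)\to2\gamma\alpha\tau(2\tau^2+4\tau-1)<0,$$
while $F(-\sigma_0,t_0)$ has a positive limit. For each small $\eta>0$, it follows that $a(-\sigma_0,t_0)<-\chi-\varepsilon$ for some $\varepsilon\in(0,\pi/2)$.

Take $\sigma=\sigma_0(1+\ell e^{i(\pi/2-\varepsilon)})$ with $\ell>0$, so that $|\sigma|>r$. The number
$$\overline{(q(\tau)-p(\tau))}\,q(\tau)=\alpha\eta(\eta+i\tau)$$
has argument $\pi/2-\chi$. Hence $a(\sigma,\tau)\to\pi-\chi-\varepsilon$ as $\ell\to0$. For small $\ell$ we get $a(\sigma,\tau)-a(-\sigma,t_0)>\pi$. By Theorem 4.1, $\sigma^2$ occurs as an eigenvalue. ■

The condition $\tau\ge\tau_0$ means $\gamma\ge\tau_0^2/(1+\tau_0^2)=0.04808\ldots$ The next corollary needs no such condition. It extends the bound $1/2$ of [9, Theorem 3.4] to inexact solves.

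**Corollary 4.1.** *For every system (1), TSP with the quasi-optimal parameters and any two $\eta$-solvers satisfies*
$$\rho(\mathcal T)\le\max\Big\{\gamma+(1-\gamma)\eta^2,\ \frac14\Big\}\le\frac{1+\eta^2}{2}.$$
*The last bound is attained when $\tau=1$.*

**Proof.** Only the case $\tau<\tau_0$, $\eta<2\tau$ remains. An $\eta$-solver is then also a $2\tau$-solver, so (12) gives $\rho(\mathcal T)\le5\gamma<1/4$. The second inequality follows from $\gamma\le1/2$, and attainment from Theorem 4.2(i). ■

## 5. Comparison with longer cycles and with known results

We first show that the bound on $\alpha$ in Theorem 3.1 is sharp for every cycle length.

**Theorem 5.1.** *Let $\tau>0$ and $\alpha>\alpha_k(\tau)$. There are real symmetric $W,T$, equal angles with $\tau_j=\tau$, and real inner solvers for which $\rho(\mathcal T)>1$. If $\tau\le1$, the system is of the form (1).*

*With the quasi-optimal parameters, every cycle of at most four inner solvers converges for every system (1). For each $k\ge5$ and $1/2\le\tau\le1$, some system (1) has a divergent cycle of $k$ inner solvers.*

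**Proof.** If $\tau\ge c_k$, exact solves diverge by (5). Let $\tau<c_k$. In the limit $\eta=1$,
$$F(\sigma,t)=|1-\sigma|^2-\alpha(1+it)(1-\sigma),$$
and hence
$$\operatorname{Re}F(e^{i\pi/k},\tau)=2\sin^2\frac\pi{2k}\,[\,2-\alpha(1+\tau c_k)\,]<0 .$$
The inequality persists for some $\eta<1$ and $\sigma=Re^{i\pi/k}$ with $R>1$. Both $\sigma$ and $\bar\sigma$ are $k$th roots of $-R^k$, and the mean of $F(\sigma,\tau)$ and $F(\bar\sigma,-\tau)$ is negative. The construction in Theorem 4.1, with $K=\operatorname{diag}(\tau,-\tau)$, produces the eigenvalue $-R^k$. For $\tau\le1$, its angle $\pi/4$ is the quasi-optimal one.

For $\alpha=1/(1+\tau^2)$ and $\tau>0$, the inequality $\alpha<\alpha_k(\tau)$ is equivalent to $c_k<2\tau+1/\tau$. Now
$$c_4=1+\sqrt2<2\sqrt2\le2\tau+1/\tau,$$
whereas $c_5>3\ge2\tau+1/\tau$ on $[1/2,1]$. For $\tau=0$, we have $\alpha=1<\alpha_k(0)$. ■

In particular, Theorem 3.2 has no analogue for three steps. If $\alpha=1$ and $1/\sqrt3<\tau<1$, every exact step is convergent, yet three inner solvers can cause divergence.

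**Theorem 5.2.** *Let the angles be equal, with $\tau_1\le\tau$, $\alpha=1/(1+\tau^2)$ and $\gamma=1-\alpha$. Allow a different $\eta$-solver at every step. If $\eta<\sqrt{1-\gamma}$, the iteration always converges. If $\eta>\sqrt{1-\gamma}$, it diverges for some system and some periodic sequence of solvers.*

**Proof.** In the coordinates of Section 4,
$$\mathcal T_j=\tfrac12(p+q)(K)+(P_j-\tfrac12I)(q-p)(K).$$
Therefore
$$\|\mathcal T_j\|\le L:=\sqrt{\gamma+\alpha\eta^2/4}+\eta\sqrt\alpha/2,$$
and $L-1$ has the sign of $\eta-\sqrt\alpha$. This proves the first statement.

The number $L$ is also the largest modulus on the disc with diameter $[p(\tau),q(\tau)]$. If $L>1$, the open disc contains a point $\sigma$ with $|\sigma|>1$ whose argument is a rational multiple of $\pi$. Choose $k$ with $\sigma^k=\bar\sigma^k$. Since $\operatorname{Re}F(\sigma,\tau)<0$, condition (11) holds for $\lambda=\sigma^k$. ■

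**Remark 5.1.** For $\eta>\sqrt{1-\gamma}$, no norm depending only on the system can make all admissible TSP sweeps nonexpansive in general. This is why the multiplier in our proofs depends on $\lambda$.

**Remark 5.2.** For $k=1$, the convergence condition of Theorem 3.1 is the numerical-range condition of [16, Lemma 8], applied to $B_1^{1/2}AB_1^{1/2}$. Likewise, (12) is elementary when $B_1=B_2$, by Step 2. The new content concerns different solvers and, in Section 3, different matrices $M_j$.

The condition in [9, Theorem 5.1] concerns residual tolerances, so its hypotheses differ from ours. It requires $\sqrt{\kappa(W)}\,\rho(\mathcal G_2\mathcal G_1)<1$, where $\kappa$ is the spectral condition number, even as the tolerances tend to zero. No condition number enters Theorems 3.1, 3.2 or 4.2.

## 6. Examples

The figures below are evaluations of closed formulas, not the results of computer experiments.

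**Example 6.1.** Consider the Helmholtz problem of [9, Example 6.2] on the $64\times64$ grid. Up to scaling, $W=\mathcal L+10I$ and $T=100I$, where $\mathcal L$ is the five-point negative Laplacian. The extreme eigenvalues of $W^{-1}T$ are about $0.003$ and $3.363$.

The quasi-optimal parameters have $\tau\approx0.744$ and $\gamma\approx0.356$. By Theorem 4.2, the worst factor over all pairs of solvers is about $0.517$ for $\eta=0.5$ and $0.878$ for $\eta=0.9$. Here $\sqrt{\kappa(W)}\,\gamma\approx12$, so the condition of [9, Theorem 5.1] fails.

The experimentally tuned choice $(\alpha,\omega,\delta)=(0.95,0.43,0.1)$ of [9, Table 2] has $\tau_2\approx2.442$. It therefore violates Theorem 3.2(ii). Indeed, $B_1=\frac12M_1^{-1}$ and $B_2=M_2^{-1}$ already give
$$\rho(\mathcal T)\ge(1-\alpha/2)\,\alpha\tau_2>1.2 .$$

Of the three practical choices in [9, Table 7], $(0.5,1,1)$ and $(0.65,1.4,0.7143)$ satisfy the convergence condition of Corollary 3.1. The choice $(0.5,1,0.5)$ satisfies Theorem 3.2(ii) for this example. It violates that condition as soon as $W^{-1}T$ has an eigenvalue above $8+5\sqrt3$.

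**Example 6.2.** Let $\phi_j=0$ and
$$A=\begin{pmatrix}1&\tau\\-\tau&1\end{pmatrix},$$
so that $M_j=I$. Let $B_j$ be the orthogonal projector onto $(\cos(j\pi/k),\sin(j\pi/k))^T$, which is a limit of inner solvers. Since $A$ commutes with rotations, the eigenvalues of $\mathcal T$ are $-z^k$, where
$$z^2-\Big[(2-\alpha)\cos\frac\pi k+\alpha\tau\sin\frac\pi k\Big]z+1-\alpha=0 .$$
Take $\tau=3/4$ and $\alpha=1/(1+\tau^2)=16/25$. The larger root is about $0.902$ for $k=4$ and $1.034$ for $k=5$, in agreement with Theorem 5.1.

## 7. Concluding remarks

For $\alpha\le1$, the TSP method tolerates arbitrarily inaccurate fixed solvers of the form (3) exactly when the exact method converges and neither exact half-step has spectral radius above one. Parameters tuned for exact solves can violate this condition, but the quasi-optimal parameters always satisfy it. For them, the worst-case factor is exactly $\gamma+(1-\gamma)\eta^2$ whenever $\tau\ge\tau_0$ or $\eta\ge2\tau$.

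Three questions remain. For a given system with two different angles and $\alpha>1$, Theorem 3.1 gives only a sufficient condition. For different angles, we have an upper bound for the worst-case factor but not its exact value. Finally, an inner conjugate gradient iteration changes with its right-hand side, so it is not a fixed solver and needs a separate analysis.
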